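# Connected hierarchical clustering along a single spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clusters of an optimal $k$-median solution in a network can be taken to be connected, but those of the known constant-competitive hierarchical clusterings need not be. We ask whether a hierarchy can be both competitive and connected. With exactly $k$ clusters it cannot: the ratio can be $\Omega(n/\log n)$ on an $n$-vertex tree, and no constant number of extra clusters makes it bounded. With $(1+\epsilon)k$ clusters it can, for every $\epsilon>0$ and in every network. We give a deterministic polynomial-time algorithm whose ratio depends only on $\epsilon$. All its clusters are subtrees of one spanning tree, and the guarantee holds even when clients must travel along that tree. The results also hold for $k$-means. As a consequence, every network with demands has a spanning tree that preserves the optimal facility location cost within a constant factor for all uniform opening costs at once.

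## 1 Introduction

**1.1 Connected hierarchies** A delivery firm serves a road network from a few depots, each responsible for a district. Whenever it opens a depot, it carves the new district out of a single old one, so that the rest of its operation is undisturbed. This is the *hierarchical $k$-median problem* of Plaxton [14]. Plaxton, and then Lin, Nagarajan, Rajaraman, and Williamson [12], showed that the firm can stay within a constant factor of the optimal $k$-median cost for every $k$.

These algorithms see only the distances between points. On the map, one of their districts may consist of scattered pieces, and a driver may have to cross other districts to reach a customer. For a single value of $k$ this difficulty does not arise, since assigning clients to their nearest depots, with consistent tie-breaking, gives connected districts. Can the firm have districts that are nested, connected, and competitive?

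The firm might ask for more. It might fix one spanning tree of the network, route all deliveries on that tree, and create each new district by closing one tree edge. It is not clear that a suitable tree exists even if the districts need not be nested. Some networks have no spanning tree of bounded average stretch [2], and a shortest-path forest that is good for one $k$ may cut through the clusters needed for another.

**1.2 Our contribution** We show that the stronger request can be met if the firm may use $(1+\epsilon)k$ depots against an optimum with $k$. We also show that the weaker request cannot be met with $k+O(1)$ depots. Table 1 summarizes the results.

| Clusters allowed | Lower bound, on trees | Upper bound, on trees | Upper bound, on all networks |
|---|---|---|---|
| $k$ | $\Omega(n/\log n)$ | | |
| $k+O(1)$ | unbounded | | |
| $(1+\epsilon)k$ | $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$ | $O(\epsilon^{-6})$ | $2^{O(1/\epsilon)}$ |

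Table 1: Competitive ratios of connected hierarchies for $k$-median. For $k$-means the entries are squared. The upper bounds measure distances along one spanning tree. The lower bounds allow arbitrary centers and shortest-path distances.

The algorithm has three ingredients. The first is a subroutine that extends a subtree to reach new vertices. It attaches them by nearly greedy paths, and yet leaves every new vertex close to the old subtree. The second is a counting argument: a tree made of $k$ such paths preserves the distance to any $k$ of its vertices, once $\epsilon k$ further vertices are added to them. Together these give one spanning tree that is good for all $k$ and all $\epsilon$ (Theorem 2.2). The third is a ranking of the tree edges for which minimum spanning forests form the desired hierarchy (Theorem 3.2).

**1.3 Related work** Dasgupta and Long [7] introduced competitive hierarchical clustering, and Mettu and Plaxton [13] introduced incremental medians. Arutyunova and Röglin [4] determine the best possible hierarchical ratios for radius and diameter objectives. Neither these papers nor [12, 14] require connected clusters.

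Connected $k$-median has been studied for a single $k$ by Eube, Luo, Reineccius, Röglin, and Schmidt [9] and by Chatterjee, Rezvan, and Vakilian [6]. There the connectivity graph is unrelated to the metric, and the version with disjoint clusters is very hard to approximate [9]. Here the graph defines the metric, and the difficulty comes entirely from handling all $k$ together.

The general tools available for our problem lose factors that grow with $n$. The random spanning trees of Abraham and Neiman [1] preserve each $k$-median optimum within $O(\log n\log\log n)$ in expectation, with no extra centers. Bounds on the stretch of all pairs cannot go below $\Omega(\log n)$ [2]. The hierarchies of connected partitions of Busch et al. [5] have polylogarithmic parameters. We know of no earlier constant bound for connected hierarchical medians, even with $O(k)$ clusters.

The closest result in spirit is that of Goel and Post [10], who find one tree that is good for all single-sink buy-at-bulk cost functions. Our layering, and the recurrence in the proof of Theorem 2.2, follow their paper and the cost bucketing of [12]. Their layers are the light approximate shortest-path trees of Khuller, Raghavachari, and Young [11]; in place of lightness we need a separation property at every vertex. Our attachment rule is the Prim–Dijkstra rule of Alpert et al. [3], and a similar discount on existing paths appears in [1]. The separation comes from the order in which we apply the rule. The cycle in Theorem 4.2 resembles the lower bounds for prioritized embeddings of Elkin, Filtser, and Neiman [8].

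## 2 A single spanning tree for all $k$

In this section we define the problem (Section 2.1), give the augmentation subroutine (Section 2.2), study the trees it produces (Section 2.3), and construct the spanning tree (Section 2.4).

**2.1 Problem definitions** An instance is a connected graph $G=(V,E)$ on $n$ vertices, with positive edge lengths and vertex weights $w(v)\ge0$. Any vertex may be a center. We write $d$ for distance in $G$ and $d_T$ for distance in a subtree $T$. Fix $p\in\{1,2\}$, and for $g:V\to\mathbb R_{\ge0}$ let
$$\|g\|=\Big(\sum_{v\in V}\big(w(v)g(v)\big)^p\Big)^{1/p}.$$
Let $\mathsf{cost}(S)=\|d(\cdot,S)\|$, and let $\mathsf{Opt}_k$ be the least cost of a set of at most $k$ vertices. For $p=1$ this is the $k$-median objective. For $p=2$ it is the square root of the $k$-means objective with demands $w(v)^2$.

**Definition 2.1.** *A* hierarchy *consists of an ordering $u_1,\dots,u_n$ of $V$ and partitions $\mathcal C_1,\dots,\mathcal C_n$ of $V$, called its* levels. *Each cluster of $\mathcal C_k$ contains exactly one of $u_1,\dots,u_k$, its* center, *and $\mathcal C_{k-1}$ arises from $\mathcal C_k$ by merging the cluster of $u_k$ into another cluster.*

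*The hierarchy is* connected *if every cluster induces a connected subgraph of $G$. It is* carried by *a spanning tree $T$ if every cluster induces a subtree of $T$. In that case the* tree cost *of a level is $\|g\|$, where $g(v)$ is the distance in $T$ from $v$ to its center.*

We use one known result.

**Theorem 2.1** ([13]; see also [12]). *For $p\in\{1,2\}$ there are a constant $\alpha$ and a deterministic polynomial-time algorithm that orders the points $v_1,\dots,v_n$ of any finite weighted metric space so that every prefix $S_k=\{v_1,\dots,v_k\}$ satisfies $\mathsf{cost}(S_k)\le\alpha\,\mathsf{Opt}_k$.*

**2.2 An augmentation subroutine** We grow a tree by attaching one path at a time.

**Definition 2.2.** *Let $U$ be the vertex set of a subtree of $G$. A shortest path $P$ from a vertex outside $U$ to a vertex $y\in U$ is* greedy *if*
$$d(z,y)\le3\,d(z,U)\qquad\text{for every vertex }z\text{ of }P.$$
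*We call $y$ the* mouth *of $P$. A* greedy tree with $N$ paths *is obtained from a single vertex, its root, by adding $N$ greedy paths in succession.*

A greedy path meets $U$ only at its mouth, so adding it does give a tree. Joining each new vertex to the nearest tree vertex would produce greedy paths, but long chains of such paths can wander far from the original tree. The following subroutine prevents this.

---
**Algorithm 1** $\mathsf{Augment}(T,S)$

1. Initialization: $U=V(T)$, and $h(x)=0$ for all $x\in U$.
2. Termination: If $S\subseteq U$, return the current tree.
3. Selection: Call $(v,y)\in(S\setminus U)\times U$ *admissible* if $y$ minimizes $h(y)+2d(v,y)$ over $U$. Choose an admissible pair with the smallest $h(y)$.
4. Attachment: Add a shortest path $P$ from $v$ to $y$. For each vertex $z$ of $P$, put $z$ in $U$ and set $h(z)=h(y)+d(z,y)$. Go to step 2.
---

**Lemma 2.1.** *$\mathsf{Augment}(T,S)$ adds at most $|S\setminus V(T)|$ paths, each of them greedy. The resulting tree $T'$ contains $S$, and $d_{T'}(z,V(T))\le2\,d(z,V(T))$ for every vertex $z$ of $T'$.*

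*Proof.* Let $\mu$ be the value of $h(y)$ for the pair chosen most recently, with $\mu=0$ at the start. We maintain two invariants, both of which hold initially.

(a) Every admissible pair $(v,y)$ has $h(y)\ge\mu$.

(b) $h(x)\le h(x')+d(x,x')$ for all $x,x'\in U$ with $h(x')\ge\mu$.

Suppose that $(v,y)$ is chosen next, and let $\mu'=h(y)$. By (a), $\mu'\ge\mu$. Let $z$ be a vertex of $P$, and let $x$ be *old*, meaning that it is in $U$ before $P$ is added. We have $d(v,y)=d(v,z)+d(z,y)$ and $d(v,x)\le d(v,z)+d(z,x)$, so admissibility gives
$$\mu'+2d(z,y)\le h(x)+2d(z,x).\tag{2.1}$$
Invariant (b) with $x'=y$ gives
$$h(x)\le\mu'+d(z,y)+d(z,x).\tag{2.2}$$
Adding the two inequalities yields $d(z,y)\le3d(z,x)$. Hence $P$ is greedy, no old value of $h$ changes, and $h$ remains the tree distance to $V(T)$. Taking $x\in V(T)$ in (2.1) gives $h(z)\le2d(z,V(T))$.

We now check the invariants for $\mu'$. A new vertex has $h\ge\mu'$. An admissible pair whose second vertex is old was already admissible before this iteration, so that vertex has $h\ge\mu'$ by the choice of $(v,y)$. This proves (a).

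For (b) there are four cases. If both vertices are old, (b) is inherited. If both are new, it is the triangle inequality. If $x$ is old and $x'$ is new, it is (2.2) with $z=x'$. Finally, let $z$ be new and let $x'$ be old with $h(x')\ge\mu'$. Adding $\mu'\le h(x')$ to (2.1), written for $x'$, gives $2h(z)\le2h(x')+2d(z,x')$.

Each iteration brings a new vertex of $S$ into $U$, which bounds the number of paths. □

**2.3 Distances in a greedy tree** Two vertices that are close in $G$ may be far apart in a greedy tree. We show that this requires a mouth at every intermediate scale, and so cannot happen in many places.

Fix a greedy tree $T$ with $N$ paths. For a vertex $x$ other than the root, let $m(x)$ be the mouth of the path that added $x$. The vertices $m(x),m(m(x)),\dots$ lie in this order on the tree path from $x$ to the root. We call them the *turns* of $x$. A *scale* is a number $16^j$ with $j\in\mathbb Z$. A vertex $x$ is *straight at* the scale $\sigma$ if it has no turn $b$ with $\sigma<d_T(x,b)\le16\sigma$.

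**Lemma 2.2.** *If $x$ and $y$ are straight at $\sigma$ and $d(x,y)\le3\sigma$, then $d_T(x,y)\le7\sigma$.*

*Proof.* Let $x'$ be the last of $x,m(x),m(m(x)),\dots$ within tree distance $\sigma$ of $x$. Define $y'$ likewise. Then $d(x',y')\le5\sigma$.

Suppose that one of them, say $x'$, was added strictly later than the other. Straightness gives $d(x',m(x'))=d_T(x',m(x'))>15\sigma$. Greediness gives $d(x',m(x'))\le3d(x',y')\le15\sigma$, a contradiction. So $x'$ and $y'$ are both the root, or were added by the same shortest path. In either case $d_T(x',y')=d(x',y')\le5\sigma$. □

**Lemma 2.3.** *Let $A$ be a finite metric space. For each scale $\sigma$, let $M_\sigma$ be a family of pairs of points of $A$. Suppose that the two points of each pair are at distance in $(\sigma,16\sigma]$, and that points of different pairs of $M_\sigma$ are at distance more than $\sigma$. Then $\sum_\sigma|M_\sigma|\le2|A|$.*

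*Proof.* Let $\nu(r)$ be the largest size of a subset of $A$ with all distances greater than $r$. Take a set attaining $\nu(256\sigma)$. For each pair in $M_\sigma$, at most one point of this set lies within $\sigma$ of the pair, since two such points would be within $18\sigma$ of each other. Delete these points and insert both points of every pair. All distances in the new set exceed $\sigma$, so
$$|M_\sigma|\le\nu(\sigma)-\nu(256\sigma).$$
The sum over all scales splits into two telescoping sums, each at most $|A|$. □

**Lemma 2.4.** *For every nonempty $F\subseteq V(T)$ and every integer $J\ge1$, there is a set $Z\subseteq V(T)$ with $|Z|\le(4N+2|F|)/J$ such that*
$$d_T(x,F\cup Z)\le16^{J+2}\,d(x,F)\qquad\text{for all }x\in V(T).$$

*Proof.* Let $s_x=d(x,F)$, and let $f(x)\in F$ attain this distance. Let $B_x$ be the set of vertices within tree distance $16^{J+2}s_x$ of $x$. We need $Z$ to meet every ball $B_x$ that misses $F$.

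These balls are subtrees. Repeatedly choose a remaining one whose top vertex is farthest from the root, put that vertex in $Z$, and discard all balls containing it. Any remaining ball that meets the chosen ball contains its top vertex. Hence the chosen balls $B_x$, $x\in X$, are disjoint, and $|Z|=|X|$.

For each $x\in X$, consider the $J$ smallest scales $\sigma\ge s_x$. Each satisfies $\sigma<16^Js_x$, so $B_x$ has radius at least $256\sigma$. We count these $J|X|$ combinations $(x,\sigma)$ in two groups.

In the first group, $x$ fails to be straight at $\sigma$ or at $16\sigma$. Then $x$ has a turn at tree distance in $(\sigma,256\sigma]$. This turn is a mouth lying in $B_x$. A mouth lies in at most one chosen ball, and accounts for at most two scales there. So this group has at most $2N$ members.

In the second group, $x$ is straight at both $\sigma$ and $16\sigma$. Since $d(x,f(x))\le\sigma$ and $f(x)\notin B_x$, Lemma 2.2 shows that $f(x)$ is not straight at $\sigma$. So some mouth $b$ has $\sigma<d_T(f(x),b)\le16\sigma$. Put the pair $\{f(x),b\}$ in $M_\sigma$.

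Suppose that the pairs put in $M_\sigma$ by distinct $x,y\in X$ come within tree distance $\sigma$ of each other. Then
$$d(x,y)\le\sigma+16\sigma+\sigma+16\sigma+\sigma\le3\cdot16\sigma.$$
Lemma 2.2 at scale $16\sigma$ gives $d_T(x,y)\le112\sigma$. Thus $y\in B_x$, contrary to disjointness. So the pairs are distinct, and Lemma 2.3 applies with the metric $d_T$, where $A$ consists of $F$ and the mouths. The second group therefore has at most $2(N+|F|)$ members, and $J|X|\le4N+2|F|$. □

**2.4 The spanning tree algorithm** We apply the subroutine to prefixes of an incremental solution whose costs decrease geometrically.

---
**Algorithm 2** $\mathsf{OneTree}(G,w)$

1. Initialization: Compute the prefixes $S_1,\dots,S_n$ of Theorem 2.1. Let $i=0$ and $k_0=1$, and let $T_0$ consist of the vertex $v_1$.
2. Termination: If $k_i=n$, return $T=T_i$.
3. Iteration $i$: Let $k_{i+1}$ be the least $k>k_i$ with $\mathsf{cost}(S_k)\le\mathsf{cost}(S_{k_i})/6$. Let $T_{i+1}=\mathsf{Augment}(T_i,S_{k_{i+1}})$. Increase $i$ and go to step 2.
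---

Step 3 is well defined because $\mathsf{cost}(S_n)=0$.

**Theorem 2.2.** *Algorithm 2 computes in polynomial time a spanning tree $T$ with the following property. For every $k$ and every $\epsilon\in(0,1]$, there is a set $Y$ of at most $(1+\epsilon)k$ vertices with*
$$\|d_T(\cdot,Y)\|\le2^{O(1/\epsilon)}\,\mathsf{Opt}_k.$$

*Proof.* Write $c_i=\mathsf{cost}(S_{k_i})$ and $D_i(v)=d_T(v,V(T_i))$. Let $x_i(v)$ be the vertex of $T_i$ nearest to $v$ in $T$. By Lemma 2.1,
$$D_i(v)\le D_{i+1}(v)+2\,d\big(x_{i+1}(v),S_{k_i}\big)\le3D_{i+1}(v)+2\,d(v,S_{k_i}).$$
The last of the functions $D_i$ is zero, and $c_{i+1}\le c_i/6$. Therefore
$$\|D_i\|\le2c_i\sum_{j\ge0}(3/6)^j=4c_i.$$

Given $k\le n$, let $i$ be the largest index with $k_i\le k$. By step 3, $c_i\le6\,\mathsf{cost}(S_k)\le6\alpha\,\mathsf{Opt}_k$. The tree $T_i$ is greedy and has fewer than $k_i$ paths. Apply Lemma 2.4 to it with $F=S_{k_i}$ and $J=\lceil6/\epsilon\rceil$, and let $Y=F\cup Z$ and $C=16^{J+2}$. Then $|Y|\le(1+\epsilon)k$, and for every $v\in V$,
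$$d_T(v,Y)\le D_i(v)+C\,d(x_i(v),F)\le(C+1)D_i(v)+C\,d(v,F).$$
Taking norms gives $\|d_T(\cdot,Y)\|\le(5C+4)c_i\le6\alpha(5C+4)\,\mathsf{Opt}_k$. □

## 3 Application to hierarchical median problems

Theorem 2.2 reduces our problem to the case of a tree. That case still needs work, as the lower bounds of Section 4 hold on trees. In Sections 3.1 and 3.2 we fix an arbitrary tree $T$ and an arbitrary ordering $v_1,\dots,v_n$ of its vertices, with prefixes $S_k$.

**3.1 Hierarchies from edge rankings** Suppose that each edge of $T$ has a real *rank*, and order the edges by rank, breaking ties in a fixed way. For a nonempty vertex set $S$, let $\Phi(S)$ be the set of edges chosen by Kruskal's algorithm after $S$ is contracted to one vertex. We view $\Phi(S)$ as a spanning forest of $T$. Each of its components contains exactly one vertex of $S$, which we take as its center.

**Lemma 3.1.** *(i) For any ordering of the vertices, the forests $\Phi(S)$ of its prefixes $S$ form a hierarchy carried by $T$. (ii) If $x$ is joined to $S$ by a path whose edges have rank at most $R$, then all edges on the path from $x$ to its center in $\Phi(S)$ have rank at most $R$.*

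*Proof.* Since $T$ is a tree, an edge is rejected exactly when both its ends are joined to $S$ by paths, possibly empty, of earlier edges. Enlarging $S$ preserves this condition. So adding one vertex to $S$ removes exactly one edge from the forest, which separates that vertex from its former center. This proves (i). For (ii), Kruskal's algorithm has already joined $x$ to $S$ once it has scanned the edges of rank at most $R$. □

**3.2 Choosing the ranks** We want every long unbranched path to contain an edge of high rank, and we want edges of high rank to stay away from $S_k$ for as long as possible.

Root $T$ at $v_1$, and let $H_k$ be the smallest subtree containing $S_k$. For $j\ge2$, let $b_j$ be the vertex of $H_{j-1}$ nearest to $v_j$, and let $Q_j$ be the path descending from $b_j$ to $v_j$. If $v_j$ is already in $H_{j-1}$, then $b_j=v_j$ and $Q_j$ is trivial. The nontrivial paths $Q_j$ partition the edges of $T$. Regard each as a real interval $[0,\ell_j)$ by distance from $b_j$, with its edges as half-open subintervals.

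Fix an integer $K\ge2$. For $R=K^i$ with $i\in\mathbb Z$, a *window of size $R$* is an interval $[aR,(a+1)R)$, with $a$ an integer, contained in some $Q_j$. It consists of $K$ windows of size $R/K$, its *cells*. A cell is *hit by time $k$* if its interior contains one of $b_2,\dots,b_k$. A window is *full at time $k$* if all its cells are hit by then.

The *mark* of a window is the midpoint of its cell that is hit last. Cells that are never hit count as last, and ties go to the cell nearest the root. The *rank* of an edge is the largest size of a window whose mark lies in that edge.

Ranks can be computed in time polynomial in $K$ and the input size. An edge of length $\ell$ contains a window of size at least $\ell/(2K)$, so only polynomially many sizes matter. For each size, the edge either contains a whole window or meets at most two windows.

**Lemma 3.2.** *For every $k$ we can find a set $Z_k\subseteq V(H_k)$ with $|Z_k|\le3k/(K-1)$ and the following property. If $S_k\cup Z_k\subseteq S\subseteq V(H_k)$, then every vertex $x$ is within tree distance $8K^3d_T(x,S_k)$ of its center in $\Phi(S)$.*

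*Proof.* We put two kinds of vertices in $Z_k$.

First, for each window that is full at time $k$, we include both ends of the edge containing its mark. Such a window lies on a path $Q_j$ with $j\le k$. To count these windows, order them by inclusion together with the points among $b_2,\dots,b_k$ that are interior to some $Q_j$. This gives a forest with fewer than $k$ leaves. Every full window has at least $K$ children in it, one in each cell. So there are at most $k/(K-1)$ full windows.

Second, define the *generation* of a nontrivial $Q_j$ as the number of paths $Q_i$ that share an edge with the path from the root to $v_j$. Some residue class of generations modulo $K$ contains at most $k/K$ of the nontrivial paths $Q_j$ with $j\le k$. We include their top vertices $b_j$. The bound on $|Z_k|$ follows.

A vertex outside $H_k$ reaches both $S_k$ and its center through its nearest vertex in $H_k$. So it suffices to treat $x\in V(H_k)$. Let $f$ be a vertex of $S_k$ nearest to $x$, and let $s=d_T(x,f)$. We may assume that $s>0$.

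Walk from $x$ toward $f$, stopping at the first vertex of $S$. Let $e$ be an edge traversed, let $R$ be its rank, and take a window of size $R$ whose mark lies in $e$. This window is not full at time $k$, or the walk would have stopped before $e$. So the interior of its marked cell contains none of $b_2,\dots,b_k$. It therefore contains no vertex of $S_k$ and no branching vertex of $H_k$. The path from the mark to $f$ must then cover half the cell, so $R/(2K)\le s$.

Let $\pi$ be the path from $x$ to its center. By Lemma 3.1(ii), its edges have rank at most $2Ks$, so it contains no window of size greater than $2Ks$. The least power of $K$ exceeding $2Ks$ is at most $2K^2s$. Hence $\pi$ meets each $Q_j$ in length at most $4K^2s$.

The path $\pi$ lies in $H_k$, has no vertex of $S$ in its interior, and is the union of at most two descending paths. A descending path uses paths $Q_j$ of consecutive generations, and it has the top vertex of each but the first in its interior. By the choice of $Z_k$, each descending part of $\pi$ uses at most $K$ of them. So $\pi$ has length at most $2K\cdot4K^2s$. □

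**Theorem 3.1.** *Given a tree $T$, an ordering of its vertices, and $\eta\in(0,1]$, we can compute a hierarchy carried by $T$ with the following property. For every $k$, some level has at most $(1+\eta)^2k$ clusters and places each vertex $x$ within tree distance $O(\eta^{-6})\,d_T(x,S_k)$ of its center. The running time is polynomial in $1/\eta$ and the input size.*

*Proof.* Let $K=1+\lceil6/\eta^2\rceil$. For $i\ge0$, let $n_i=\min\{n,\lfloor(1+\eta)^i\rfloor\}$ and
$$Y_i=S_{n_i}\cup Z_{n_0}\cup\dots\cup Z_{n_i}.$$
These sets increase with $i$ and eventually contain every vertex. Moreover,
$$|Y_i|\le(1+\eta)^i\Big(1+\frac3{K-1}\cdot\frac{1+\eta}\eta\Big)\le(1+\eta)^{i+1}.$$
Take an ordering in which every $Y_i$ is a prefix, and apply Lemma 3.1(i).

Given $k\le n$, let $i\ge0$ be least with $(1+\eta)^i\ge k$. Then $n_i\ge k$ and $|Y_i|\le(1+\eta)^2k$. Since $Y_i\subseteq V(H_{n_i})$, Lemma 3.2 applies to $\Phi(Y_i)$ with $n_i$ in place of $k$. □

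**3.3 Putting it all together**

**Theorem 3.2.** *Let $p\in\{1,2\}$ and $\epsilon\in(0,1]$. Given any instance, we can compute a spanning tree $T$ and a hierarchy carried by $T$ such that, for every $k$, some level has at most $(1+\epsilon)k$ clusters and tree cost at most $2^{O(1/\epsilon)}\,\mathsf{Opt}_k$. If $G$ is a tree, the factor is $O(\epsilon^{-6})$. The algorithm is deterministic and runs in time polynomial in $1/\epsilon$ and the input size.*

*Proof.* Let $\eta=\epsilon/7$, so that $(1+\eta)^3\le1+\epsilon$. Compute $T$ by Algorithm 2. Apply Theorem 2.1 again, now to the metric $d_T$, and give the resulting ordering to Theorem 3.1.

Given $k$, let $k'=\min\{n,\lfloor(1+\eta)k\rfloor\}$. By Theorem 2.2, the optimal cost of $k'$ centers in the metric $d_T$ is at most $2^{O(1/\eta)}\,\mathsf{Opt}_k$. If $G$ is a tree, it is at most $\mathsf{Opt}_k$. The first $k'$ vertices of the ordering cost at most $\alpha$ times this optimum. Theorem 3.1 supplies a level with at most $(1+\eta)^2k'$ clusters, at the loss of a further factor $O(\eta^{-6})$. □

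When centers are paid for rather than counted, the extra clusters are absorbed into the ratio.

**Corollary 3.1.** *For $p=1$, we can efficiently compute a spanning tree and a hierarchy carried by it such that, for every $\lambda\ge0$, some level $\mathcal C_j$ satisfies*
$$\lambda j+(\text{tree cost of }\mathcal C_j)\le O(1)\cdot\min_{S\ne\emptyset}\big(\lambda|S|+\mathsf{cost}(S)\big).$$

*Proof.* Use Theorem 3.2 with $\epsilon=1$, and let $k$ be the size of a minimizing set. □

## 4 Lower bounds

In Theorem 4.1 we relax the requirements on a hierarchy. Its levels need only be nested partitions into connected clusters. Each cluster may use any vertex of $G$ as its center, chosen afresh at each level, and distances are measured in $G$. Refining a partition then never increases its cost.

The idea of the construction is that a path of increasingly heavy vertices must be merged into one cluster, one vertex after another. The center of that cluster moves far along the path, while the cluster keeps hold of a vertex that two other clients need in order to meet.

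**Theorem 4.1.** *Let $p\in\{1,2\}$. For every $\rho\ge2$ and every integer $\Delta\ge0$, there is an instance on a tree with the following property. For every connected hierarchy, there is a $k$ such that all levels with at most $k+\Delta$ clusters cost more than $\rho\,\mathsf{Opt}_k$. For $\Delta=0$ the tree has $n=O(\rho\log\rho)$ vertices. For fixed $\rho$ it has $\log^*n=O(\Delta+1)$.*

*Proof.* Let $B=\lceil9\rho(\Delta+1)\rceil$. The tree is a union of gadgets that share one vertex $o$ and are otherwise disjoint. To describe it, we give some vertices an integer *expiry time*.

**Gadgets.** A gadget has integer parameters $a,h\ge0$. Let $\theta=B^{-(h+1)}$ and $r_i=(1+\theta)^i$, and let $L$ be least with $r_L\ge1/\theta$. The gadget consists of a path $z_0,\dots,z_L=o$ and two leaves $x,y$ joined to $z_0$ by edges of length 1. The edge $z_iz_{i+1}$ has length $\theta r_i$, so $d(z_i,x)=d(z_i,y)=r_i$.

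- For $i<L$, the vertex $z_i$ expires at time $a+i$ and has weight $B^{a+i}/(\theta r_i)$.
- The leaf $y$ expires at time $a+L+h$ and has weight $B^{a+L+h}$.
- The vertices $x$ and $o$ never expire. Their weights are chosen last and are sufficiently large.

The *span* of the gadget consists of the $W=L+2h+1$ times $a,\dots,a+L+2h$.

**Tracks.** We use tracks $t=0,\dots,\Delta$. The gadgets of track $t$ have parameter $h_t$ and spans of length $W_t$, where $h_0=0$ and $h_{t+1}=2W_t$. We consider only the times $0,\dots,W_\Delta-1$. Track $t$ has one gadget for each $a=0,W_t,2W_t,\dots$ whose span fits in this range.

For $\Delta=0$ we have $n=L+3=O(B\log B)$. In general $L\le\theta^{-2}$, so $h_{t+1}\le4B^{2h_t+2}$. Since $n=O((\Delta+1)W_\Delta)$, the bound on $\log^*n$ follows.

**The optimum.** Call a vertex *live* at time $\tau$ if it does not expire at or before $\tau$. Let $k_\tau$ be the number of live vertices. We say that a vertex *pays* its weight times the distance to its center. The cost of a clustering lies between the largest payment and the sum of the payments.

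Open the live vertices. An expired leaf $y$ is at distance 2 from $x$. A vertex $z_i$ that expired $j$ steps ago is within $2^{j+1}\theta r_i$ of the live vertex $z_{\min\{L,i+j+1\}}$. So any vertex that expired $j$ steps ago pays at most $2^{j+1}B^{\tau-j}$. At most one vertex of each track expires at any time, and hence
$$\rho\,\mathsf{Opt}_{k_\tau}\le\rho(\Delta+1)\sum_{j\ge0}2^{j+1}B^{\tau-j}\le4\rho(\Delta+1)B^\tau<B^{\tau+1}/2.$$

**Spare clusters.** Suppose that some connected hierarchy violates the theorem. Let $\mathcal D_\tau$ be its level with $\min\{n,k_\tau+\Delta\}$ clusters. These partitions coarsen as $\tau$ grows, and every vertex pays less than $B^{\tau+1}/2$ in $\mathcal D_\tau$.

Every edge at $z_i$, for $i<L$, has length at least $\theta r_i/2$, and the edge at $y$ has length 1. So a live vertex would pay at least $B^{\tau+1}/2$ to reach any other vertex. Each live vertex is therefore the center of its own cluster. It follows that at most $\Delta$ clusters of $\mathcal D_\tau$ are *spare*, meaning that they contain no live vertex. A spare cluster avoids $o$, and so lies in a single gadget.

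We claim that each gadget contains a spare cluster at each of some $h+1$ consecutive times in its span. There are two cases.

Suppose first that, for some $i<L$, the vertices $z_i$ and $z_{i+1}$ are separated at time $a+i+h$. Then at every time $\tau\in[a+i,a+i+h]$, the cluster of $z_i$ is contained in $\{x,y,z_0,\dots,z_i\}$. If it were not spare, its center would be $x$ or $y$, and $z_i$ would pay $B^{a+i}/\theta\ge B^{\tau+1}$. So it is spare at all these times.

Otherwise, the whole path lies in the cluster of $o$ at every time $\tau\in[a+L+h,a+L+2h]$. If $y$ were in that cluster, it would pay $B^{a+L+h}r_L\ge B^{\tau+1}$. Since clusters are connected, $\{y\}$ is a cluster, and it is spare. This proves the claim.

Apply the claim to the gadget of track $\Delta$. Any $h_{t+1}+1$ consecutive times contain the span of a gadget of track $t$, so we may apply the claim in turn to tracks $\Delta-1,\dots,0$, obtaining nested intervals of time. At a time in the last interval there are $\Delta+1$ spare clusters, a contradiction. □

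If $n<1/\epsilon$, then $\lfloor(1+\epsilon)k\rfloor=k$ for all $k\le n$. So the case $\Delta=0$ also gives the last lower bound in Table 1.

The extra centers in Theorem 2.2 cannot be dropped either, although that theorem involves no hierarchy.

**Theorem 4.2.** *There are instances in which, for every spanning tree $T$, there is a $k$ such that every set $Y$ of $k$ vertices has $\|d_T(\cdot,Y)\|=\Omega(\sqrt n)\,\mathsf{Opt}_k$.*

*Proof.* For an integer $q\ge2$, take a path $z_0,\dots,z_L$ with $L=q^2$ edges of length $1/q$. Add an edge $z_0z_L$ of length 1, and a leaf $y$ joined to $z_0$ by an edge of length 1. Give $z_0,\dots,z_{L-1},y,z_L$ the weights $1,B,B^2,\dots$ in this order. For large $B$ and $k<n$, the optimum in $G$ or in any spanning tree opens the $k$ heaviest vertices. As $B\to\infty$, its cost is $1+o(1)$ times the payment of the next heaviest vertex.

If $T$ omits $z_0z_L$, take $k=1$. Then $y$ travels $q+1$ in $T$ and 2 in $G$. If $T$ omits $z_iz_{i+1}$, choose $k$ so that $z_i$ is the heaviest vertex not opened. It travels at least 1 in $T$ and $1/q$ in $G$. In both cases the ratio is at least $q/2$ for large $B$, and $n=q^2+2$. □

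## 5 Concluding Remarks

A constant ratio for connected hierarchical medians is impossible with $k+O(1)$ clusters and possible with $(1+\epsilon)k$. We have not determined the smallest sufficient surplus. Theorem 4.1 shows only that $\Omega(\log^*n)$ extra clusters are needed, and it uses rapidly growing weights. It also does not exclude a randomized hierarchy with exactly $k$ clusters and constant expected ratio.

We have made no attempt to optimize the constants, which are large. The exponential dependence on $1/\epsilon$ comes only from Lemma 2.4, and we do not know whether a different spanning tree can make it polynomial. Finally, the extra centers are placed wherever the tree needs them. It would be interesting to extend the results to the setting of [12], in which only designated vertices may be facilities.
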